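# A SHORT PROOF OF THE ORACLE INEQUALITY FOR HERMITE ESTIMATION OF A QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the convolution model $Y=X+\varepsilon$, Sacko (2024) estimates the integrated squared density of $X$ by projection on the Hermite basis, and states an oracle inequality for a Goldenshluger–Lepski choice of the dimension. We give a short, self-contained proof of this inequality with a smaller leading constant. It uses one stopped martingale and Mehler's formula, and quotes no concentration inequality. The original statement includes some values of the noise and tuning parameters for which it is false. We give counterexamples for these values and prove the inequality for all the others.

**Key words:** Deconvolution; Martingale; Mehler's formula; Oracle inequality; Quadratic functional.

## 1. INTRODUCTION

**Bibliographical context.** We observe, for $n\ge2$,

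$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$

where

- (H1) the $X_k$ are i.i.d. with unknown density $f\in\mathbb L^2(\mathbb R)$;
- (H2) the $\varepsilon_k$ are i.i.d. with known density $f_\varepsilon$;
- (H3) the two sequences are independent.

The density of $Y_1$ is denoted by $f_Y$, and the target is $\theta=\int f^2$.

For direct observations, the rates of estimation of $\theta$ go back to Bickel and Ritov (1988). Adaptive estimators were built by Laurent (2005) and by Giné and Nickl (2008). Butucea (2007) obtained the minimax rates in Model (1). Sacko (2024) introduced a Hermite projection estimator whose dimension is selected as in Goldenshluger and Lepski (2011). The main result of that paper, its Theorem 4.1, is an oracle inequality. Neubert, Comte and Johannes (2024) study a related rule for multiplicative errors.

The original proof is the only one we know of. It splits the centred estimator into a linear term and a degenerate U-statistic, and then into five processes according to frequency. Three of these are remainders, handled by estimates of Askey and Wainger (1965) and a lemma of Sacko (2020). The fourth is handled by Bernstein's inequality. The fifth requires the exponential inequality for U-statistics of Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003), with the evaluation of its four parameters. The variance is the object of a separate computation.

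**Contributions.** Our proof rests on three observations.

1. The selection rule only involves differences of estimators. Each difference is a U-statistic whose kernel is a scalar product and whose mean is at most the bias. It is therefore enough to bound it by *twice* its mean plus a deviation term.
2. Such a statistic, once centred, is a martingale whose increments are controlled by its own current value. Stopping it at the level to be tested gives the required bound in a few lines. The linear and degenerate parts are never separated, and the same martingale gives the variance.
3. This argument needs two bounds on the deconvolved basis. Both follow from Mehler's formula.

Several of the devices are borrowed. Applying concentration to differences is usual in Lepski's method; see Giné and Nickl (2008). The idea of absorbing a linear fluctuation into the bias is in Laurent and Massart (2000) and Laurent (2005). Houdré and Reynaud-Bouret (2003) also stop a martingale, but control its brackets by Talagrand's inequality; here the identity (A.2) does that work. The exponential estimate is the classical one of Freedman (1975). Stopping a process that governs its own noise is familiar for stochastic algorithms (Chou et al., 2020). Mehler's formula is a known source of tail bounds for Hermite functions; see for instance Jung and Gao (2026). The estimator, the selection rule and the cut at frequency $\sqrt{\rho m}$ are Sacko's.

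One correction to the original statement is unavoidable. It allows any tuning constant $\rho\ge2$, but it fails, for example, for Gaussian noise and $\rho=2$. Condition (H6) below describes exactly the parameters for which it holds (Theorem 4.1 and Proposition 4.2).

**Organization of paper.** Section 2 sets out the framework. Section 3 treats a fixed dimension and recovers the rates of Sacko (2024). Section 4 states the oracle inequality, and Section 5 contains some comments. Proofs are in Section 6 and the Appendix. The complete proof of the oracle inequality consists of Sections 6.1, 6.2 and 6.4 and Lemma A.1.

## 2. HERMITE BASIS AND REGULARITY SPACES, METHODOLOGY

### 2.1. Hermite basis and regularity spaces.

2.1.1. *Notation.* We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for either scalar product. The Fourier transform is $g^*(u)=\int e^{iux}g(x)\,dx$, so that $\|g^*\|^2=2\pi\|g\|^2$.

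A constant is called *structural* if it depends only on $\rho$, the constants in (4) below, and an upper bound for $\|f_Y\|_\infty$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are structural. In statements about $W_H^s(L)$ they may also depend on $s$ and $L$.

2.1.2. *The Hermite basis.* With $H_j$ the Hermite polynomials, the functions $\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, $j\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R)$. We use two classical identities. The first is

$$\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j.\tag{2}$$

The second is Mehler's generating function (Olver et al., 2010, formula 18.18.28). For $0<\tau<1$ and $r=\frac{1-\tau}{1+\tau}=e^{-2\operatorname{artanh}\tau}$, it reads

$$Q_\tau(u,v):=\sum_{j\ge0}r^j\varphi_j(u)\varphi_j(v)=\frac{1+\tau}{2\sqrt{\pi\tau}}\exp\Big(-\frac{\tau(u+v)^2}{4}-\frac{(u-v)^2}{4\tau}\Big).\tag{3}$$

2.1.3. *Regularity spaces.* Let $S_m=\operatorname{Span}(\varphi_0,\dots,\varphi_{m-1})$, with real coefficients, and let $f_m$ be the orthogonal projection of $f$ on $S_m$. For $s,L>0$, the Sobolev–Hermite ball $W_H^s(L)$ is defined by the condition $\sum_j j^s\langle f,\varphi_j\rangle^2\le L$. Its elements satisfy $\|f-f_m\|^2\le Lm^{-s}$.

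2.1.4. *Assumptions on the noise.* Put $w=|f_\varepsilon^*|^{-2}$ and fix $\rho\ge2$.

- (H4) The function $f_\varepsilon^*$ does not vanish and, for some $c_1\ge c_1'>0$ and $\gamma,\mu,\delta\ge0$,

$$c_1'(1+u^2)^\gamma e^{\mu|u|^\delta}\le w(u)\le c_1(1+u^2)^\gamma e^{\mu|u|^\delta},\qquad u\in\mathbb R.\tag{4}$$

- (H5) $\|f_Y\|_\infty<\infty$.

When $\mu=0$ we take $\delta=0$. The noise is *ordinary smooth* if $\delta=0$, and *super smooth* otherwise. The estimator below is defined only when the ratios $\varphi_j/f_\varepsilon^*$ are integrable. This means that $\delta<2$, or that $\delta=2$ and $\mu<1$, which we assume throughout.

- (H6) One of the following holds:
  - (a) $\delta\le4/3$;
  - (b) $\delta<2$ and $\rho>2$;
  - (c) $\delta=2$ and $\mu\le\tanh(\rho\mu/2)$.

The proofs of Sacko (2024) assume that $\delta<2$, or that $\delta=2$ and $\mu\le\xi$ for a constant $\xi<1/2$. All these noises satisfy (H6) as soon as $\rho\ge2.2$.

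### 2.2. Methodology.

For $t\in S_m$, set

$$U_t(u)=\frac{t^*(-u)}{2\pi f_\varepsilon^*(u)}.$$

The function $U_t^*$ is real, bounded and linear in $t$. Since $f_Y^*=f^*f_\varepsilon^*$, the theorems of Fubini and Plancherel give $\mathbb E[U_t^*(Y_1)]=\langle f,t\rangle$. The estimator of Sacko (2024) is

$$\hat\theta_m=\frac1{n(n-1)}\sum_{k\ne\ell}\ \sum_{j<m}U_{\varphi_j}^*(Y_k)\,U_{\varphi_j}^*(Y_\ell).\tag{5}$$

Its mean is $\|f_m\|^2=\theta-\|f-f_m\|^2$.

## 3. RATES OF CONVERGENCE

### 3.1. Risk bound for fixed $m$.

Let

$$\Delta(m)=\int_{u^2\le\rho m}w(u)\,du,\qquad \Delta^{(1)}(m)=\sup_{u^2\le\rho m}w(u).$$

The next lemma contains all the analysis needed for the oracle inequality.

**Lemma 3.1.** *Assume (H1)–(H6). There is a structural constant $K$ such that, with*

$$\sigma_m^2=K\Delta^{(1)}(m),\qquad b_m^2=K\Big(\Delta^{(1)}(m)\vee\frac{\Delta(m)}{2\sqrt\rho}\Big),$$

*we have, for all $m\ge1$ and $t\in S_m$,*

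$$\mathbb E[U_t^*(Y_1)^2]\le\sigma_m^2\|t\|^2,\qquad \|U_t^*\|_\infty\le b_m\|t\|.$$

As $\Delta(m)\le2\sqrt{\rho m}\,\Delta^{(1)}(m)$, these quantities satisfy

$$\sigma_m^2\le b_m^2\le\sqrt m\,\sigma_m^2.\tag{6}$$

**Proposition 3.2.** *Under (H1)–(H6), for all $m\ge1$,*

$$\mathbb E[(\hat\theta_m-\theta)^2]\le\|f-f_m\|^4+\frac{2\sigma_m^2b_m^2}{n(n-1)}+\frac4n\,\mathbb E[U_{f_m}^*(Y_1)^2].$$

### 3.2. Rates on Sobolev–Hermite balls.

Theorems 3.3 and 3.4 of Sacko (2024) follow from these two bounds.

**Theorem 3.3** (Rates of convergence). *Assume (H1)–(H5) and $f\in W_H^s(L)$.*

(i) *If the noise is ordinary smooth and $m=\lceil n^{4/(4s+4\gamma+1)}\rceil$, then*

$$\mathbb E[(\hat\theta_m-\theta)^2]\lesssim n^{-8s/(4s+4\gamma+1)}\vee n^{-1}.$$

(ii) *If the noise is super smooth, with $\mu\le1/2$ when $\delta=2$, and $m=\lceil\rho^{-1}(\log n/(4\mu))^{2/\delta}\rceil$, then*

$$\mathbb E[(\hat\theta_m-\theta)^2]\lesssim(\log n)^{-4s/\delta}.$$

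## 4. ADAPTIVE ESTIMATION

We recall the selection rule of Sacko (2024). The collection of dimensions, assumed nonempty, is

$$\mathcal M_n=\Big\{1\le m\le\sqrt n:\ \Delta(m)\Delta^{(1)}(m)\le\frac{n(n-1)}{\log^2n},\ \ \Delta^{(1)}(m)\le\frac n{\log n}\Big\}.$$

The penalty is $V=V_1+V_2$, where

$$V_1(m)=\Delta(m)\Delta^{(1)}(m)\frac{\log^2n}{n(n-1)},\qquad V_2(m)=\frac{\log n}{n}\times\begin{cases}\int_{u^2\le\rho m}f_m^2\,w&\text{(ordinary smooth noise),}\\[2pt] \Delta^{(1)}(m)&\text{(super smooth noise).}\end{cases}$$

Given $\kappa_2\ge\kappa_1>0$, put

$$\hat A(m)=\max_{m'\in\mathcal M_n}\Big((\hat\theta_{m'}-\hat\theta_{m\wedge m'})^2-\kappa_1V(m')\Big)_+,\qquad \hat m\in\arg\min_{m\in\mathcal M_n}\big\{\hat A(m)+\kappa_2V(m)\big\}.$$

**Theorem 4.1** (Oracle inequality). *Assume (H1)–(H6). There are structural constants $\kappa_0$ and $C'$ such that, for all $\kappa_2\ge\kappa_1\ge\kappa_0$,*

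$$\mathbb E[(\hat\theta_{\hat m}-\theta)^2]\le\min_{m\in\mathcal M_n}\Big(22\|f-f_m\|^4+5\kappa_2V(m)+\frac8n\,\mathbb E[U_{f_m}^*(Y_1)^2]\Big)+\frac{C'}n.\tag{7}$$

*The same holds if the constraint $m\le\sqrt n$ in $\mathcal M_n$ is relaxed to $m\le n^2$. For ordinary smooth noise, $V_2$ may also be replaced by any nonnegative deterministic function, including $0$.*

In Sacko (2024), the three terms in the minimum carry the common factor $\max(36,6\kappa_2+3C_1)$, where $C_1>0$. Thus (7) implies that bound. The additional assumptions made there, $\|f\|_\infty<\infty$ and $f_\varepsilon\in\mathbb L^2(\mathbb R)$, are not needed.

The next result shows that (H6) excludes only parameters for which the original statement is false. It plays no part in the proof of Theorem 4.1.

**Proposition 4.2** (Necessity of (H6)). *Suppose that $(\rho,\mu,\delta)$ violates (H6), and let $\gamma\ge0$. Let $f$ be the standard Gaussian density and let $f_\varepsilon^*(u)=(1+u^2)^{-\gamma/2}e^{-\mu|u|^\delta/2}$. Then, for all $\kappa_2\ge\kappa_1>0$,*

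$$\limsup_{n\to\infty}\mathbb E[(\hat\theta_{\hat m}-\theta)^2]=\infty.$$

This noise is the sum of a symmetrized Gamma variable and an independent symmetric stable variable. Both $f$ and $f_\varepsilon$ are bounded, and (H1)–(H5) hold. The right-hand side of (7) stays bounded, as the choice $m=1$ shows, so no change of constants can restore the inequality.

The discrepancy comes from display (4) of Sacko (2024). It is used there as a Gaussian bound on $\varphi_j$, uniform in $j$, from the turning point $\sqrt{2j+1}$ onwards. At that point, however, $\varphi_j$ is of order $j^{-1/12}$.

## 5. CONCLUDING REMARKS

For ordinary smooth noise, the original $V_2$ involves the unknown $f_m$. Theorem 4.1 allows this term to be deleted. If $f_\varepsilon$ is bounded, then $\|f_Y\|_\infty\le\|f_\varepsilon\|_\infty$, so $\kappa_0$ can also be chosen without knowledge of $f$.

Deleting $V_2$ also removes the logarithm from the parametric regime. Suppose that $\gamma\ge1/4$, which holds when $f_\varepsilon\in\mathbb L^2(\mathbb R)$, and allow $m\le n^2$. Then $m=\lfloor(n/\log n)^{4/(4s+4\gamma+1)}\rfloor$ belongs to $\mathcal M_n$ for large $n$. By (7) and (10) below, every density $f\in W_H^s(L)$ then satisfies

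$$\mathbb E[(\hat\theta_{\hat m}-\theta)^2]\lesssim(n/\log n)^{-8s/(4s+4\gamma+1)}\vee n^{-1}.$$

We have not tried to make $\kappa_0$ small enough for numerical use.

## 6. PROOFS

### 6.1. Proof of Lemma 3.1.

Let $\|t\|=1$, and put $g=|t^*|/\sqrt{2\pi}$ and $\Phi_m=\sum_{j<m}\varphi_j^2$. Then $\|g\|=1$, and $g^2\le\Phi_m$ by (2) and the Cauchy–Schwarz inequality. Since $|U_t|=g\sqrt{w/(2\pi)}$, we get

$$\mathbb E[U_t^*(Y_1)^2]\le\|f_Y\|_\infty\int g^2w\le\|f_Y\|_\infty\Big(\Delta^{(1)}(m)+\int_{u^2>\rho m}\Phi_mw\Big),$$

$$\|U_t^*\|_\infty\le\int g\sqrt w\le\sqrt{\Delta(m)}+\int_{u^2>\rho m}\sqrt{\Phi_mw}.$$

It remains to bound the two tail integrals by constant multiples of $\Delta^{(1)}(m)$ and $\Delta^{(1)}(m)^{1/2}$ respectively. They are finite for each $m$ by (4), and $\Delta^{(1)}(m)\ge1$. We may therefore assume that $m$ exceeds a structural constant. Both bounds follow by integration once we find $\omega\ge1$ and $u_0\ge0$, depending on $m$, such that

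$$\Phi_m(u)w(u)\lesssim\Delta^{(1)}(m)\,\omega\,e^{-\omega\,||u|-u_0|}\qquad\text{for }u^2>\rho m.\tag{8}$$

By (3), for every $0<\tau<1$,

$$\Phi_m(u)\le r^{-m}Q_\tau(u,u)\le\tau^{-1/2}\exp\big(2m\operatorname{artanh}\tau-\tau u^2\big).\tag{9}$$

We only have to choose $\tau$.

- **The case $\delta<2$.** The function $\psi(z)=\gamma\log(1+z)+\mu z^{\delta/2}$ is concave, so (4) gives $w(u)\lesssim\Delta^{(1)}(m)\,e^{\psi'(\rho m)(u^2-\rho m)}$. Take $\tau=\psi'(\rho m)+m^{-1/3}$, which tends to $0$. Then

$$\Phi_m(u)w(u)\lesssim\Delta^{(1)}(m)\,m^{1/6}\exp\Big(m(2\operatorname{artanh}\tau-\rho\tau)-m^{-1/3}(u^2-\rho m)\Big).$$

  If $\rho>2$, the first term in the exponent is negative for large $m$. If $\rho=2$, then $\delta\le4/3$, so $\tau\lesssim m^{-1/3}$ and this term is $O(m\tau^3)=O(1)$. Since $u^2-\rho m\ge\sqrt m\,(|u|-\sqrt{\rho m})$, we obtain (8) with $\omega=m^{1/6}$ and $u_0=\sqrt{\rho m}$.

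- **The case $\delta=2$.** Put $u_0^2=2m/(1-\mu^2)$ and $d=||u|-u_0|$. Take $\tau=\mu\pm m^{-1/2}$, with the sign of $|u|-u_0$. Taylor's formula and (H6) give $2m\operatorname{artanh}\tau\le\rho\mu m\pm u_0^2/\sqrt m+O(1)$. Hence

$$\Phi_m(u)e^{\mu u^2}\lesssim e^{\rho\mu m}e^{-|u^2-u_0^2|/\sqrt m}\le e^{\rho\mu m}e^{-\sqrt2\,d}.$$

  Since $(1+u^2)^\gamma\lesssim m^\gamma(1+d)^{2\gamma}$ and $m^\gamma e^{\rho\mu m}\lesssim\Delta^{(1)}(m)$, we obtain (8) with $\omega=1$. ∎

### 6.2. Proof of Proposition 3.2.

Apply Lemma A.1 (i) to $W_k=(U_{\varphi_j}^*(Y_k))_{j<m}$, for which $T=\hat\theta_m$ and $\langle W_1,a\rangle=U_{f_m}^*(Y_1)$. We have $\langle\Sigma a,a\rangle\le\mathbb E[U_{f_m}^*(Y_1)^2]$. By Lemma 3.1, the eigenvalues of $\Sigma$ are at most $\sigma_m^2$, and their sum is at most $\mathbb E|W_1|^2\le b_m^2$. So $\operatorname{tr}\Sigma^2\le\sigma_m^2b_m^2$. Adding the squared bias $\|f-f_m\|^4$ gives the result. ∎

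### 6.3. Proof of Theorem 3.3.

(i) Here $\sigma_m^2\lesssim m^\gamma$. Write $f_m=f_1+\sum_{1\le2^k<m}(f_{2^{k+1}\wedge m}-f_{2^k})$, and note that $\|f_1\|\le\|\varphi_0\|_\infty\le1$. Minkowski's inequality and Lemma 3.1 give

$$\mathbb E[U_{f_m}^*(Y_1)^2]^{1/2}\lesssim1+\sum_{1\le2^k<m}2^{k(\gamma-s)/2}\lesssim m^{(\gamma+1/4-s)_+/2}.$$

Using (6) and $2m^{\gamma+1/4-s}/n\le m^{-2s}+m^{2\gamma+1/2}/n^2$, we deduce that for all $m\ge1$,

$$\|f-f_m\|^4+\frac{\sigma_m^2b_m^2}{n^2}+\frac{\mathbb E[U_{f_m}^*(Y_1)^2]}n\lesssim m^{-2s}+\frac{m^{2\gamma+1/2}}{n^2}+\frac1n.\tag{10}$$

Now insert the stated value of $m$ and apply Proposition 3.2.

(ii) For given $m$, the estimator (5) does not depend on $\rho$. We may thus use Section 3.1 with $2\rho\ge4$ in place of $\rho$, and (H6) then holds. For the stated $m$,

$$\sigma_m^2\lesssim m^\gamma e^{\mu(2\rho m)^{\delta/2}}\lesssim m^\gamma\sqrt n.$$

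Also $\|f\|^2\le1+L$. By (6) and Lemma 3.1, both variance terms in Proposition 3.2 are $O(n^{-1/2})$ up to powers of $\log n$. The squared bias is $O((\log n)^{-4s/\delta})$. ∎

### 6.4. Proof of Theorem 4.1.

We use only the weaker constraint $m\le n^2$ and, for ordinary smooth noise, only $V_2\ge0$. Fix $m\in\mathcal M_n$.

**The penalty.** There is a structural constant $K'$ such that

$$\sigma_{m'}^2b_{m'}^2\,\frac{\log^2n}{n^2}\le K'V(m')\qquad\text{for all }m'\in\mathcal M_n.\tag{11}$$

Indeed, the left-hand side is at most $K^2\{V_1(m')+(\Delta^{(1)}(m')\log n/n)^2\}$. For super smooth noise, the last square is $V_2(m')^2\le V_2(m')$. For ordinary smooth noise, integrating (4) over $\rho m'/4\le u^2\le\rho m'$ gives $\Delta^{(1)}(m')\lesssim\Delta(m')$, so that square is $\lesssim V_1(m')$. We set $\kappa_0=5\cdot336^2K'$.

**The selection rule.** By definition of $\hat A$, the quantity $(\hat\theta_{\hat m}-\hat\theta_m)^2$ is at most $\hat A(m\wedge\hat m)+\kappa_1V(m\vee\hat m)$. This does not exceed the sum of the values of $\hat A+\kappa_2V$ at $m$ and at $\hat m$. Hence

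$$(\hat\theta_{\hat m}-\hat\theta_m)^2\le2\hat A(m)+2\kappa_2V(m).\tag{12}$$

**Bounding $\mathbb E[\hat A(m)]$.** Only the $m'\in\mathcal M_n$ with $m'>m$ contribute. For such an $m'$, the difference $T=\hat\theta_{m'}-\hat\theta_m$ is the statistic of Lemma A.1 for

$$W_k=(U_{\varphi_j}^*(Y_k))_{m\le j<m'},\qquad |a|^2=\|f_{m'}-f_m\|^2\le\|f-f_m\|^2.$$

By Lemma 3.1 and (6), part (ii) of that lemma applies with $\sigma=\sigma_{m'}$ and $b=b_{m'}$. Take $x=\sqrt n\wedge336\log n$, and use $(2p+q)^2\le5p^2+5q^2$ and (11). Outside an event of probability $O(n^{-7})$, we obtain

$$T^2\le5\|f-f_m\|^4+\kappa_0V(m').$$

In all cases $|T|\le b_{m'}^2\le n\sigma_{m'}^2\lesssim n^2$, so $\hat A(m)\lesssim n^4$. The union of the at most $n^2$ exceptional events has probability $O(n^{-5})$. Since $\kappa_1\ge\kappa_0$, it follows that

$$\mathbb E[\hat A(m)]\le5\|f-f_m\|^4+O(1/n).\tag{13}$$

**Conclusion.** By (12),

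$$\mathbb E[(\hat\theta_{\hat m}-\theta)^2]\le4\,\mathbb E[\hat A(m)]+4\kappa_2V(m)+2\,\mathbb E[(\hat\theta_m-\theta)^2].$$

Insert (13) and Proposition 3.2, and note that (11) gives

$$\frac{4\sigma_m^2b_m^2}{n(n-1)}\le\frac{8K'}{\log^22}\,V(m)\le\kappa_2V(m).$$

This proves (7). ∎

### 6.5. Proof of Proposition 4.2.

Suppose that the risk is bounded for large $n$. In this proof, constants may depend on that bound and on $\kappa_2$.

Given a large $m$, take $n=\lceil m^2\Delta^{(1)}(m)\rceil$. As $\log n\lesssim m$ and $\Delta(m)\lesssim\sqrt m\,\Delta^{(1)}(m)$, we have $m\in\mathcal M_n$. Let $M=\max\mathcal M_n$. Then $\hat A(M)=0$ and $V(M)\le2$. Inequality (12), which does not use (H6), gives $(\hat\theta_{\hat m}-\hat\theta_M)^2\le4\kappa_2$. Hence $\operatorname{Var}\hat\theta_M\lesssim1$.

On the other hand, Lemma A.1 (i) gives $\operatorname{Var}\hat\theta_M\ge2n^{-2}\big(\operatorname{Var}U_{\varphi_{m-1}}^*(Y_1)\big)^2$. Therefore

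$$e_m:=\mathbb E[U_{\varphi_{m-1}}^*(Y_1)^2]\lesssim m^{2+\gamma}e^{\mu(\rho m)^{\delta/2}},\qquad m\ge1.\tag{14}$$

Let $0<\tau<1$, with $\tau>\mu$ if $\delta=2$. By (2) and (3),

$$G(\tau):=\sum_{m\ge1}r^{m-1}e_m=\frac1{2\pi}\iint f_Y^*(u-v)\sqrt{w(u)w(v)}\;Q_\tau(u,v)\,du\,dv.\tag{15}$$

The interchange is justified by the bound $\sum_jr^j|\varphi_j(u)\varphi_j(v)|\le\tau^{-1/2}e^{-\tau(u^2+v^2)/2}$. The integrand in (15) is positive. There are two ways in which (H6) can fail.

- **The case $\delta=2$ and $\rho\mu<2\operatorname{artanh}\mu$.** By (14), $G(\tau)$ stays bounded as $\tau\downarrow\mu$. But $\sqrt{w(u)w(v)}\ge e^{\mu(u+v)^2/4}$, so at $\tau=\mu$ the integrand is bounded below by a positive function of $u-v$ alone. Its integral is infinite, which contradicts Fatou's lemma.

- **The case $\rho=2$ and $4/3<\delta<2$.** Let $\tau\downarrow0$, and put

$$J(\tau)=\max_{z\ge0}(\mu z^\delta-\tau z^2)=c\,\tau^{-q},\qquad q=\frac\delta{2-\delta}>2,\quad c>0.$$

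  The maximizer satisfies $z\asymp\tau^{-1/(2-\delta)}$, so $\tau z^2\to\infty$. Restricting (15) to the square $[z,z+1/z]^2$ gives $G(\tau)\gtrsim z^{-2}e^{J(\tau)}$. In the other direction, (14) and $\operatorname{artanh}\tau\ge\tau+\tau^3/3$ give

$$G(\tau)\lesssim e^{J(\tau+\tau^3/6)}\sum_{m\ge1}m^{2+\gamma}e^{-m\tau^3/3}\lesssim\tau^{-9-3\gamma}e^{J(\tau+\tau^3/6)}.$$

  Hence $J(\tau)-J(\tau+\tau^3/6)\lesssim\log(1/\tau)$. This is impossible, since the left-hand side is of order $\tau^{2-q}$. ∎

## APPENDIX A. A CONCENTRATION INEQUALITY

**Lemma A.1.** *Let $W_1,\dots,W_n$, $n\ge2$, be bounded i.i.d. vectors in a Euclidean space, with mean $a$ and covariance matrix $\Sigma$. Put*

$$T=\frac1{n(n-1)}\sum_{k\ne\ell}\langle W_k,W_\ell\rangle.$$

(i) *We have $\mathbb E[T]=|a|^2$ and*

$$\operatorname{Var}T=\frac4n\langle\Sigma a,a\rangle+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}.$$

(ii) *Suppose that $|W_1|\le b$ and $\mathbb E[\langle W_1,v\rangle^2]\le\sigma^2|v|^2$ for all $v$, where $0<\sigma\le b\le\sigma\sqrt n$. Then, for $0\le x\le\sqrt n$,*

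$$\mathbb P\Big(|T|>2|a|^2+\frac{x\sigma b}n\Big)\le3e^{-x/48}.$$

*Proof.* Let $Z_k=W_k-a$, and write $\mathbb E_k$ for the conditional expectation given $W_1,\dots,W_k$. Define

$$h_k=a+\frac1{n-1}\sum_{i\le k}Z_i,\qquad D_k=\frac2n\langle Z_k,h_{k-1}\rangle,\qquad N_k=\sum_{i\le k}D_i.$$

Then $(N_k)$ is a martingale, and expanding the scalar products gives

$$T=|a|^2+N_n,\qquad \mathbb E_{k-1}[D_k^2]=\frac4{n^2}\langle\Sigma h_{k-1},h_{k-1}\rangle.\tag{A.1}$$

Since $\mathbb E\langle\Sigma h_{k-1},h_{k-1}\rangle=\langle\Sigma a,a\rangle+(k-1)(n-1)^{-2}\operatorname{tr}\Sigma^2$, summing over $k$ proves (i).

For (ii), expand $|h_i|^2-|h_{i-1}|^2$ and sum over $i\le k$. This shows that the martingale controls the size of $h_k$:

$$|h_k|^2=|a|^2+\frac n{n-1}N_k+\frac1{(n-1)^2}\sum_{i\le k}|Z_i|^2.\tag{A.2}$$

Put $\eta=|a|^2+x\sigma b/n$. Jensen's inequality with $v=a$ gives $|a|\le\sigma$, so $\eta\le2\sigma^2$. Let $\nu$ be the first $k$ with $|N_k|>\eta$, and let $\nu=n$ if there is none. The event $\{k\le\nu\}$ depends only on $W_1,\dots,W_{k-1}$. On this event, (A.2) and $|Z_i|\le2b$ give

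$$|h_{k-1}|^2\le R^2:=3\eta+\frac{8b^2}n\le16\sigma^2,$$

and consequently

$$|D_k|\le\frac{16\sigma b}n,\qquad \mathbb E_{k-1}[D_k^2]\le\frac{4\sigma^2R^2}{n^2}.$$

Take $\lambda=n/(24\sigma b)$. As $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_{k-1}\big[e^{\pm\lambda D_k\mathbf 1_{k\le\nu}}\big]\le\exp\big(4\lambda^2\sigma^2R^2/n^2\big).$$

Iterating over $k$ and using $\sigma\le b$, we get

$$\log\mathbb E[e^{\pm\lambda N_\nu}]\le\frac{4\lambda^2\sigma^2R^2}n=\frac{\lambda\sigma}{6b}\Big(3\eta+\frac{8b^2}n\Big)\le\frac{\lambda\eta}2+\frac1{18}.$$

If $|T|>|a|^2+\eta$, then $|N_n|>\eta$, and hence $|N_\nu|>\eta$. By Markov's inequality, this has probability at most $2e^{1/18}e^{-\lambda\eta/2}\le3e^{-x/48}$. ∎
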